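# ITERATED-LOGARITHM RATES FOR CONDITIONAL VALUE-AT-RISK CONSTRAINTS ON BOUNDED CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider long-only portfolios of $d$ assets under a conditional value-at-risk constraint at level $\beta$, with convex side constraints that permit not investing. The loss is convex, positively homogeneous and $L$-Lipschitz in the allocation, and lies between 1 and 2 per dollar. For $d\ge3$, $L\ge\max\{d,256\}^2$ and small $\epsilon$, we determine up to absolute constants the worst-case sample size at which sample average approximation attains relative accuracy $\epsilon$. In units of $d/(1-\beta)$, it is $\epsilon^{-2}$ for the optimal value, $\epsilon^{-2}+\epsilon^{-1}\log\log L$ for the returned portfolio (with ties broken toward lower estimated risk), and $\epsilon^{-2}\log\log L$ for the feasible set. We also find the sharp leading constant in the large-sample error of the feasible set. Without a Lipschitz bound, that set can converge arbitrarily slowly with three assets, although the optimal value keeps the rate $n^{-1/2}$.

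## 1 INTRODUCTION

The loss on a portfolio need not be linear in the holdings. A margin charge set by the worst of several stress tests is a maximum of linear functions, and so is the cost of a linear recourse program. Such a loss can be moderate per dollar and still very steep, because a tiny holding may be an effective hedge. We ask how much simulation this steepness costs.

Let $g(\xi,x)$ be the loss of allocation $x$ under the random outcome $\xi$, and let $C(x)$ be its conditional value-at-risk (CVaR) at level $\beta$. The program of interest is

$$\max\{c^tx \mid x\in X\cap X^0,\ C(x)\le b\}, \tag{1}$$

where $X^0=\{x\in\mathbb R^d_+:\sum_kx_k\le1\}$, the set $X$ holds any side constraints, and $b>0$. Sample average approximation replaces $C$ by an estimate from $n$ samples.

Ghosh (2008) studies (1) for linear losses. He argues, from a confidence interval in each direction, that the sampled feasible set lies between two dilates of the true one. The dilation factors are $(1\pm z_p\sqrt{M/n})^{-1}$, where $z_p$ is a normal quantile and $M$ is the largest squared coefficient of variation of the estimator. He deduces a relative optimality gap of the same size. His Remark 2 suggests extending these results to convex positively homogeneous losses, or to Lipschitz ones. We determine how far that extension goes for bounded convex losses.

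For bounded $L$-Lipschitz losses and fixed $\beta$, the standard covering argument gives accuracy $\epsilon$ with $O(d\epsilon^{-2}\log(L/\epsilon))$ samples (Shapiro and Nemirovski 2005, Wang and Ahmed 2008). Carmon, Livni, and Yehudayoff (2024) use convexity to show that a good minimizer can need fewer samples than uniform convergence. Their bounds, like those of Liu and Tong (2024), grow polynomially with the size of the gradients. Feldman (2016) shows that, without a Lipschitz bound, no sample size makes every empirical minimizer of a bounded convex loss on a disc accurate. His example uses the infinitely many extreme points of the disc, whereas the simplex of allocations has only $d$.

We show that, for bounded convex losses on the simplex, the correct dependence on $L$ is $\log\log L$. It enters the three outputs of the approximation differently. It does not affect the optimal value, it costs $\epsilon^{-1}\log\log L$ for the returned portfolio, and it costs $\epsilon^{-2}\log\log L$ for the feasible set. In Ghosh's dilation factors, $z_p$ must in the worst case be replaced by $\sqrt{2(d-2)\log\log L}$, up to a bounded term.

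Several ingredients are borrowed. Losses built as maxima of affine functions that each cut off one point come from Feldman (2016). Making an optimizer encode its sample appears in Schliserman, Sherman, and Koren (2024), and Burla and Livni (2026) give high-dimensional examples in which all empirical minimizers fail. Our geometric grid follows Papadimitriou and Yannakakis (2000), and amounts to working in the metric of Thompson (1963).

Section 2 sets out the model. Section 3 determines the three sample sizes, Section 4 treats the large-sample limit, and Section 5 lists open questions.

## 2 THE OPTIMIZATION PROBLEM

Put $\alpha=1-\beta\in(0,1]$. The case $\beta=0$ is an expected-value constraint. Write $|x|$ for the $l_1$-norm and $\Theta=\{\theta\in\mathbb R^d_+:|\theta|=1\}$. The letters $K$ and $\kappa$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

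**Assumption 1** *Each $g(\xi,\cdot)$ is continuous, convex and positively homogeneous on $\mathbb R^d_+$, with $|x|\le g(\xi,x)\le2|x|$. The set $X$ is closed and convex and contains $0$.*

**Assumption 2** *For a constant $L\ge16$, $|g(\xi,x)-g(\xi,x')|\le L|x-x'|$ for all $\xi,x,x'$.*

Assumption 1 is in force throughout. We write $\Lambda=\log\log L\ge1$.

Let $\hat E$ denote the average over $n$ i.i.d. samples of $\xi$. For $z=(x,t)$, set

$$f_z=(g(\xi,x)-t)^+,\qquad F(z)=t+\alpha^{-1}Ef_z,\qquad \hat F(z)=t+\alpha^{-1}\hat Ef_z .$$

Following Rockafellar and Uryasev (2002), the CVaR and its estimator are

$$C(x)=\min_tF(x,t),\qquad \hat C(x)=\min_t\hat F(x,t).$$

Both minima are attained in $[|x|,2|x|]$. The functions $F,\hat F,C,\hat C$ are convex. The last two are positively homogeneous and lie between $|x|$ and $2|x|$.

Let $v$ be the value of (1), and let $\hat v$ be its value with $\hat C$ in place of $C$. Among the optimal solutions of the sampled program, let $\hat x$ be any one with the least $\hat C$. Define

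$$\Delta_n=\max_{\theta\in\Theta}|\hat C(\theta)/C(\theta)-1| .$$

We consider three requirements:

- **Value:** $|\hat v-v|\le\epsilon v$.
- **Solution:** $c^t\hat x\ge(1-\epsilon)v$ and $C(\hat x)\le(1+\epsilon)b$.
- **Set:** $\Delta_n\le\epsilon$.

The second implies the first, since $\hat x/(1+\epsilon)$ is then feasible. With $\Omega=\{x\ge0:C(x)\le b\}$ and $\Omega_n=\{x\ge0:\hat C(x)\le b\}$, the third is equivalent to Ghosh's inclusions $(1+\epsilon)^{-1}\Omega\subseteq\Omega_n\subseteq(1-\epsilon)^{-1}\Omega$.

Finally, let

$$M=\max\left\{\frac{\operatorname{Var}f_{(\theta,t)}}{\alpha^2C(\theta)^2}\ :\ (\theta,t)\in\Theta\times[1,2],\ F(\theta,t)=C(\theta)\right\}.$$

When the $\beta$-quantiles are unique, this is Ghosh's constant.

**Lemma 1**

*a) $M\le M_0:=1/(4\alpha(1+\alpha))$.*

*b) Suppose $g(\xi,x)=g_0(x)+\psi(\xi,x)$, where $\psi\ge0$ and $\psi$ vanishes outside an event, called a shock, of probability less than $\alpha$. Then $C=g_0+E\psi/\alpha$ and $\hat C\le g_0+\hat E\psi/\alpha$, with equality if at most $\alpha n$ samples are shocks. In particular, $\hat C(x)$ obeys a central limit theorem at every $x$.*

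*c) A convex $L'$-Lipschitz function $g:\Theta\to[1,2]$ extends, by $g(x)=|x|g(x/|x|)$, to a convex, positively homogeneous, $(2+2L')$-Lipschitz function on $\mathbb R^d_+$.*

**Proof:** a) Let $w=Ef_{(\theta,t)}$. Since $0\le f_{(\theta,t)}\le1$ and $t\ge1$, the ratio is at most $w(1-w)/(\alpha+w)^2$. This has maximum $M_0$, attained at $w=\alpha/(1+2\alpha)$.

b) The slope of $F(x,\cdot)$ is nonpositive to the left of $g_0(x)$ and positive to the right. If at most $\alpha n$ samples are shocks, $g_0(x)$ also minimizes $\hat F(x,\cdot)$. That event has probability tending to one.

c) The extension is a perspective function, so it is convex. For $\theta=x/|x|$ and $\theta'=x'/|x'|$ we have $|x|\,|\theta-\theta'|\le2|x-x'|$, which gives the Lipschitz bound. □

## 3 OPTIMALITY AND FEASIBILITY GAPS

Let $n_{\rm val}$ be the least integer such that, for all $n\ge n_{\rm val}$ and all programs satisfying Assumptions 1 and 2, the Value requirement holds with probability at least $0.9$. Define $n_{\rm sol}$ and $n_{\rm set}$ likewise.

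**Theorem 1** *There is an absolute constant $\epsilon_0>0$ such that, for all $d\ge3$, $\beta\in[0,1)$, $0<\epsilon\le\epsilon_0$ and $L\ge\max\{d,256\}^2$,*

$$a)\quad n_{\rm val}\asymp\frac d{\alpha\epsilon^2},$$

$$b)\quad n_{\rm sol}\asymp\frac d{\alpha\epsilon^2}+\frac{d\log\log L}{\alpha\epsilon},$$

$$c)\quad n_{\rm set}\asymp\frac{d\log\log L}{\alpha\epsilon^2}.$$

*The upper bound in a) does not need Assumption 2. The lower bounds hold with $X=\mathbb R^d$. The lower bound in b) holds however ties are broken, and that in c) holds for every estimator of $C$ computed from $g$ and the sample.*

The upper bounds rest on two facts. A bounded convex loss is nearly constant on the cells of a geometric grid, which has about $\log L$ points per asset. Among nearly optimal portfolios, a coarser net whose size does not involve $L$ suffices in mean square. The lower bounds place about $\log L$ portfolios on a hyperbola, where a convex loss can be switched on or off at each one separately. We establish these facts first and then prove the theorem.

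Call $A\subseteq X^0$ *$\lambda$-simple*, where $\lambda\ge1$, if for every integer $k\ge0$ it can be split into at most $e^{d(\lambda+2k)}$ parts on each of which every $g(\xi,\cdot)$ varies by at most $2^{-k}$.

**Lemma 2** *Under Assumption 2, $X^0$ is $K\Lambda$-simple.*

**Proof:** Put $h(\xi,x)=2|x|-g(\xi,x)$. This is positively homogeneous and lies in $[0,|x|]$. It is nondecreasing in each coordinate, because $g(\xi,x+y)\le g(\xi,x)+2|y|$ for $y\ge0$. Consequently

$$x'\le y\le(1+\delta)x'\quad\Longrightarrow\quad|g(\xi,y)-g(\xi,x')|\le2\delta|x'|. \tag{2}$$

Let $0<\delta\le1$, $a=\delta/(Ld)$ and $x\in X^0$. Raise every coordinate below $a$ to $a$. The result $x'$ has $|x'|\le2$, and the loss changes by at most $\delta$. Next round each coordinate up to the grid $\{a(1+\delta)^j:j\ge0\}$. The result $y$ has $|y|\le4$, and by (2) the total change in the loss is at most $5\delta$.

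Each such $y$ has $e^{4d-d|y|}\ge1$, so the number of possible $y$ is at most

$$e^{4d}\Big(\sum_{j\ge0}e^{-(\delta/L)(1+\delta)^j}\Big)^d .$$

At most $1+2\delta^{-1}\log(L/\delta)$ terms of the sum exceed $e^{-1}$, and the others add up to at most $1/\delta$. The count is therefore at most $(K\delta^{-2}\log L)^d$. Take $\delta=2^{-k}/10$. □

**Lemma 3** *Let $D$ be a nonempty compact convex set of dimension at most $m$. There are a point $o$ and a convex set $U=-U$, with $o+U\subseteq D$, such that the following holds. For $0<\delta\le\eta\le1$, the set $D_\eta=(1-\eta)D+\eta o$ is covered by at most $(4/\delta)^m$ translates of $\delta U$ centered in $D_\eta$.*

**Proof:** We may assume $m=\dim D\ge1$, and we measure volume in the affine hull of $D$. As in Stein (1956), Fubini's theorem gives

$$\int_D\operatorname{vol}(D\cap(2o-D))\,do=2^{-m}\operatorname{vol}(D)^2 .$$

So for some $o$, the set $U=(D-o)\cap(o-D)$ has volume at least $2^{-m}\operatorname{vol}(D)$. Take a maximal disjoint family of translates of $\delta U/2$ centered in $D_\eta$. They lie in $D_\eta+\eta U\subseteq D$, so there are at most $(4/\delta)^m$ of them. By maximality, their doubles cover $D_\eta$. □

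**Lemma 4** *Let $A$ be $\lambda$-simple and let $D\subseteq A\times[0,2]$ be nonempty, compact and convex. Suppose that $F\le3$ on $D$ and that $F$ varies there by at most $\omega\in(0,3]$. With probability at least $0.95$,*

$$\max_D|\hat F-F|\le K\sqrt{\frac{d(1+\omega\lambda)}{\alpha n}}+K\,\frac{d(\lambda+\log^2(4/\omega))}{\alpha n}.$$

**Proof:** On $D$ we have $0\le f_z\le2$ and $Ef_z\le3\alpha$. Let $r\ge0$ be the least integer with $2^{-r}\le\omega$. Set $H_k=Kd(1+k)$ for $k<r$ and $H_k=Kd(\lambda+k)$ for $k\ge r$. We construct maps $\pi_k:D\to D$, each taking at most $e^{H_k}$ values, with

$$E(f_z-f_{\pi_kz})^2\le18\alpha2^{-k}. \tag{3}$$

For $k<r$, apply Lemma 3 to $D$ with $\delta=\eta=2^{-k}>\omega$. Let $z'=\pi_kz$ be the center of a translate containing $(1-\eta)z+\eta o$. Then $z'=(1-\eta)z+\eta z''$ for some $z''\in D$, and convexity gives $f_{z'}\le f_z+\eta f_{z''}$. The $t$-coordinates of $z$ and $z'$ differ by at most $2\eta$, so $E(f_z-f_{z'})\le\alpha(\omega+2\eta)$. Hence

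$$E|f_z-f_{z'}|=2E(f_{z'}-f_z)^++E(f_z-f_{z'})\le9\alpha\eta ,$$

which implies (3).

For $k\ge r$, split $A$ as in the definition of $\lambda$-simple, and split $[0,2]$ into intervals of length $2^{-k}$. Let $\pi_k$ pick one point of $D$ in each product cell that meets $D$. Then $|f_z-f_{\pi_kz}|\le2^{1-k}$ and $E|f_z-f_{\pi_kz}|\le6\alpha$, so (3) holds again.

Now write $f_z=\sum_{k\ge0}(f_{\pi_kz}-f_{\pi_{k-1}z})$ with $f_{\pi_{-1}z}=0$. The series converges uniformly. Its $k$th term ranges over at most $e^{2H_k}$ functions and has second moment at most $K\alpha2^{-k}$. It is bounded by $b_k=2$ for $k\le r$, and by $b_k=6\cdot2^{-k}$ for $k>r$.

By Bernstein's inequality and a union bound, outside an event of probability $2^{-k}/40$, all these functions have sample means within

$$K\sqrt{\alpha2^{-k}H_k/n}+Kb_kH_k/n$$

of their expectations. We have $\sum_k\sqrt{2^{-k}H_k}\le K\sqrt{d(1+\omega\lambda)}$ and $\sum_kb_kH_k\le Kd(r^2+\lambda)$. Sum over $k$ and divide by $\alpha$. □

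**Corollary 1** *Let $A\subseteq X^0$ be nonempty, compact and convex. Let $C^*=\min_AC$ and $0<\eta\le1/3$.*

*a) Suppose $A$ is $\lambda$-simple and $\alpha n\ge Kd(\eta^{-2}+\lambda\eta^{-1})$. With probability at least $0.95$, $|\min_A\hat C-C^*|\le\eta$, and every $x\in A$ with $\hat C(x)\le C^*+\eta$ has $C(x)\le C^*+3\eta$.*

*b) Suppose only that $\alpha n\ge Kd\eta^{-2}$. With probability at least $0.95$, $\min_A\hat C\ge C^*-3\eta$.*

**Proof:** a) Apply Lemma 4 to $D=\{z\in A\times[0,2]:F(z)\le C^*+3\eta\}$ with $\omega=3\eta$. It gives $|\hat F-F|\le\eta$ on $D$. In particular, a minimizer $z^*$ of $F$ on $D$ has $\hat F(z^*)\le C^*+\eta$.

Every $z\in A\times[0,2]$ with $\hat F(z)\le C^*+\eta$ then lies in $D$. Otherwise the segment from $z^*$ to $z$ would contain a point with $F=C^*+3\eta$, and hence with $\hat F\ge C^*+2\eta$, contrary to the convexity of $\hat F$. Both claims follow.

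b) Apply Lemma 3 to $A$. Suppose $x,x'\in A_\eta$ and $x'-x\in\delta\eta U$, with $\delta\le1$. Since $A_\eta+\eta U\subseteq A$, we have $x'=(1-\delta)x+\delta y$ for some $y\in A$. Thus $g(\xi,x')\le g(\xi,x)+2\delta$, and the same holds with $x$ and $x'$ exchanged. Taking $\delta=2^{-k-2}$ shows that $A_\eta$ is $\log(16/\eta)$-simple, so part a) applies to $A_\eta$. By convexity and the inclusion $A_\eta\subseteq A$,

$$\min_A\hat C\ge\min_{A_\eta}\hat C-2\eta\ge\min_{A_\eta}C-3\eta\ge C^*-3\eta .\qquad\square$$

We turn to the examples. Each is specified on $\Theta$ and extended by Lemma 1c. We take $c=(1,\dots,1)$, $b=1$ and $X=\mathbb R^d$. Then $v=1/\min_\Theta C$, and the optimal solutions of the sampled program are the points $\hat\theta/\hat C(\hat\theta)$ with $\hat\theta$ minimizing $\hat C$ on $\Theta$.

**Lemma 5** *Let $d\ge3$ and $\alpha n\ge Kd$. There is a $(d+2)$-Lipschitz loss for which $\hat v\ge(1+\kappa\sqrt{d/(\alpha n)})\,v$ with probability at least $0.3$.*

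**Proof:** There are $d$ kinds of shock, each of probability $\alpha/(2d)$. The loss is $1+(1-d\theta_k/2)^+$ under shock $k$, and $1$ without a shock. By Lemma 1b and Jensen's inequality, $\min_\Theta C=5/4$.

Let $n_k$ count the shocks of kind $k$, and let $\mu=En_k=\alpha n/(2d)$. Form $\lfloor d/2\rfloor$ fixed pairs of assets. In each pair put weight $2/d$ on an asset with the larger count, and put weight $1/d$ on any unpaired asset. This shows that

$$\min_\Theta\hat C\le1+\frac1{4d\mu}\Big(\sum_kn_k-\sum_{\text{pairs}}|n_k-n_{k'}|\Big).$$

With probability at least $1/2$, the binomial variable $\sum_kn_k$ is at most $d\mu+1$. For $\mu\ge K$, the Berry–Esseen theorem gives $P(|n_k-n_{k'}|\le\kappa\sqrt\mu)\le0.1$. By Markov's inequality, with probability at least $0.8$ at least half the pairs have $|n_k-n_{k'}|>\kappa\sqrt\mu$. On both events, $\min_\Theta\hat C\le5/4-\kappa/\sqrt\mu$. □

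The other two examples share a construction. Let $q=\lfloor(d-1)/2\rfloor$, and set $u_i=8q\theta_{2i-1}$ and $w_i=8q\theta_{2i}$ for $i\le q$. At least one asset is left to absorb the remaining weight, so every $(u,w)\in[0,4]^{2q}$ arises from some $\theta\in\Theta$.

For an integer $J\ge1$ and a set $S\subseteq\{0,\dots,J\}$, define

$$y_j=(4^{-j},4^{j-J}),\qquad B_S(u,w)=\max_{j\in S}\Big(1-\frac{4^ju+4^{J-j}w}4\Big)^+,$$

with $B_\emptyset=0$. The function $B_S$ is convex, maps $\mathbb R^2_+$ into $[0,1]$, and vanishes if $u\ge4$ or $w\ge4$. As a function of $\theta$, $B_S(u_i,w_i)$ is $d4^J$-Lipschitz. Since $4^{j-j'}+4^{j'-j}>4$ for $j\ne j'$,

$$B_S(y_j)=\tfrac12\,\mathbf 1\{j\in S\}\qquad(0\le j\le J). \tag{4}$$

**Lemma 6** *Let $d\ge3$, $s\ge2$, $J=2^s-1$ and $\epsilon\le\epsilon_0$. There is a $d4^{J+1}$-Lipschitz loss with the following property. Any estimator that achieves $\Delta_n\le\epsilon$ with probability $0.9$, for every law of $\xi$, needs $n\ge\kappa ds/(\alpha\epsilon^2)$.*

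**Proof:** For $1\le a\le s$, let $S_a$ consist of those $j$ whose $a$th binary digit is one. There are $qs$ kinds of shock $(i,a)$, with loss $1+B_{S_a}(u_i,w_i)$. Without a shock the loss is $1$. By (4), each set $T$ of kinds has a portfolio $\theta_T$ whose loss is $3/2$ on $T$ and $1$ otherwise.

Let a shock have probability $\alpha/2$, and let its kind have an unknown law $\nu$. Then $C(\theta_T)=1+\nu(T)/4$. If $\Delta_n\le\epsilon$, the estimator determines every $\nu(T)$ to within $5\epsilon$. Any law consistent with these estimates is within total variation distance $10\epsilon$ of $\nu$.

With probability at least $0.9$ there are at most $5\alpha n$ shocks. By simulating the sample, we can therefore learn $\nu$ to within $10\epsilon$ from $\lfloor5\alpha n\rfloor$ draws, with probability at least $0.8$. It is classical that learning every law on $N\ge2$ points to a small total variation distance $\epsilon'$, with probability $2/3$, needs $\kappa N/\epsilon'^2$ draws (see Canonne 2020). Take $N=qs$. □

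To spoil the solution, it is not enough that some portfolio has its risk underestimated. The sampled program must select that portfolio. We add a small convex term that steers the optimizer to a point of the hyperbola whose index records the sample.

**Lemma 7** *Let $d\ge3$, $s\ge2$ and $J=s16^s$. Suppose $\rho:=qs/(40\alpha n)\le0.1$. There is a $d4^{J+1}$-Lipschitz loss for which, with probability at least $0.8$, every optimal solution $\hat x$ of the sampled program has $C(\hat x)>(1+\rho/20)\,b$.*

**Proof:** Call a vector $\mathbf n\in\mathbb Z^s_+$ *light* if its entries sum to at most $s/2$. There are at most $4^s$ light vectors. For $\zeta$ uniform on $\{1,\dots,16^s\}^s$, two distinct light vectors have the same inner product with $\zeta$ with probability at most $16^{-s}$. So we can fix a $\zeta$ for which $\mathbf n\mapsto\zeta^t\mathbf n$ is injective on light vectors. Its values lie in $\{0,\dots,J\}$. Put

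$$S_a=\{\zeta^t\mathbf n:\ \mathbf n\text{ is light and }n_a=0\}.$$

Let $\chi$ be the continuous piecewise linear function on $\mathbb R_+$ with $\chi(1)=0$ and these slopes:

- $-(J+\frac12)$ on $[0,4^{-J}]$;
- $-(j+\frac12)$ on $[4^{-j-1},4^{-j}]$, for $0\le j<J$;
- $nJ+1$ on $[1,\infty)$.

It is convex and nonnegative. For each integer $0\le j\le J$, the unique minimizer of $\chi(u)+ju$ is $4^{-j}$.

A shock has probability $\alpha\rho$, and its kind $(i,a)$ is uniform. In the notation of Lemma 1b, set

$$g_0=1+\gamma\sum_{i\le q}\big[\chi(u_i)+\chi(w_i)+Jw_i\big],$$

$$\psi_{(i,a)}=\tfrac12B_{S_a}(u_i,w_i)+\gamma\alpha n\,\zeta_a\,(8q+u_i-w_i).$$

Both are convex, and $\psi\ge0$. Choose $\gamma>0$ so small that the terms containing $\gamma$ contribute at most $\rho/100$ to the loss on $\Theta$, and at most $1$ to its Lipschitz constant. The loss then lies in $[1,2]$, and Lemma 1c gives the stated Lipschitz bound.

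Let $n_{ia}$ count the shocks of kind $(i,a)$, and put $j_i=\sum_a\zeta_an_{ia}\le nJ$. Call pair $i$ light if $(n_{ia})_a$ is light. Each pair receives $s/40$ shocks on average, so it fails to be light with probability at most $1/20$. By Markov's inequality, at least half the pairs are light with probability at least $0.9$. There are at most $\alpha n$ shocks with probability at least $1-\rho\ge0.9$. Assume both events.

By Lemma 1b, $\hat C$ equals a constant plus the sum over $i$ of

$$\gamma\big[\chi(u_i)+j_iu_i+\chi(w_i)+(J-j_i)w_i\big]+\frac1{2\alpha n}\sum_an_{ia}B_{S_a}(u_i,w_i). \tag{5}$$

Expression (5) increases strictly in each variable once that variable exceeds $4$. Its minimizers over $\mathbb R^2_+$ therefore lie in $[0,4]^2$, and can be attained for all $i$ at once. Hence any minimizer $\hat\theta$ of $\hat C$ minimizes (5) for every $i$.

For a light pair, the bracket in (5) has the unique minimizer $y_{j_i}$. By injectivity and (4), $B_{S_a}(y_{j_i})$ is $0$ when $n_{ia}>0$ and $1/2$ when $n_{ia}=0$. The second term of (5) is nonnegative and thus vanishes at $y_{j_i}$, so $\hat\theta$ places the pair at $y_{j_i}$.

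A light pair has at least $s/2$ unobserved kinds. So at least a quarter of all kinds have $\psi(\hat\theta)\ge1/4$, and $C(\hat\theta)\ge1+\rho/16$. On the other hand, setting all $u_i=w_i=4$ shows that $\hat C(\hat\theta)\le1+\rho/100$. Therefore $C(\hat x)=C(\hat\theta)/\hat C(\hat\theta)>1+\rho/20$. □

**Proof of Theorem 1:** We begin with the lower bounds. Lemma 5, with $n=\lfloor\kappa d/(\alpha\epsilon^2)\rfloor$, gives a) and hence the first term of b).

In Lemmas 6 and 7, take the largest $s$ for which $4^{J+1}\le\sqrt L$. The losses are then $L$-Lipschitz, because $d\le\sqrt L$. In Lemma 6 we have $s\ge2$ and $s\asymp\Lambda$, which gives c). In Lemma 7 the same holds once $L$ exceeds an absolute constant. There we take $n=\lfloor qs/(800\alpha\epsilon)\rfloor$, so that $20\epsilon\le\rho\le40\epsilon$, and obtain the second term of b). For smaller $L$, that term is at most a constant multiple of the first.

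For the upper bounds, rescale $x$ so that $b=1$. Both risk constraints then force $|x|\le1$. We may thus regard both programs as posed over one compact convex set $Y\subseteq X^0$ containing $0$.

*Part a).* If $v=0$, scaling shows that $c^tx\le0$ on $Y$, and so $\hat v=0$. Assume $v>0$.

Let $x^*$ be optimal, and let $t^*$ minimize $F(x^*,\cdot)$ on $[0,2]$. The variable $\hat F(x^*,t^*)$ has mean at most $1$ and variance at most $2/(\alpha n)$. By Chebyshev's inequality, $\hat C(x^*)\le1+\epsilon$ with probability at least $0.95$. In that case $\hat v\ge v/(1+\epsilon)$.

Next let $A=\{x\in Y:c^tx\ge(1+\epsilon)v\}$. Since $x/\max\{1,C(x)\}$ is feasible for every $x\in Y$, we have $C\ge1+\epsilon$ on $A$. If $A$ is nonempty, Corollary 1b with $\eta=\epsilon/4$ shows that $\hat C>1$ on $A$ with probability at least $0.95$. Thus $\hat v\le(1+\epsilon)v$.

*Part b).* Let $\eta=\epsilon/2$ and

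$$v'=\max\{c^tx:x\in Y,\ C(x)\le1-\eta\}\ge(1-\eta)v .$$

Put $A=\{x\in Y:c^tx\ge v'\}$, so that $C^*=\min_AC\le1-\eta$. By Lemma 2, we may work on the event of Corollary 1a. There $\min_A\hat C\le1$, so $\hat v\ge v'$ and $\hat x\in A$.

If $C^*=1-\eta$, then $\hat C(\hat x)\le1=C^*+\eta$. If $C^*<1-\eta$, then $v'=\max_Yc^tx$, since otherwise a small step from the minimizer of $C$ on $A$ would contradict the definition of $v'$. In this case all points of $A$ with $\hat C\le1$ are optimal for the sampled program, and the rule for ties gives $\hat C(\hat x)=\min_A\hat C\le C^*+\eta$. In both cases $C(\hat x)\le C^*+3\eta\le1+\epsilon$.

*Part c).* Apply Lemmas 2 and 4 to $D=\{z\in\Theta\times[0,2]:F(z)\le3\}$ with $\omega=3$. They give $|\hat F-F|\le\epsilon$ on $D$. Since $C\le2$ on $\Theta$, the segment argument of Corollary 1a shows that, for each $\theta$, the minimizers of both $F(\theta,\cdot)$ and $\hat F(\theta,\cdot)$ on $[0,2]$ give points of $D$. Hence $|\hat C(\theta)-C(\theta)|\le\epsilon\le\epsilon C(\theta)$. □

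**Remark 1** *For this class of losses, a bound on the optimal value that passes through inclusions of the whole feasible set must lose a factor of order $\log\log L$ in the sample size.*

**Remark 2** *By Lemma 1c, homogeneity places no restriction on the loss over $\Theta$. With $\beta=0$ and $d=3$, Lemma 7 shows that no sample size guarantees an accurate empirical minimizer for all bounded convex losses on a triangle, however ties are broken.*

## 4 THE RATE CONSTANT

We now fix the program and let $n$ grow, as Ghosh does. In this section $K$ may depend on $d$, $\beta$ and the confidence level $p$, but not on $L$ or the program.

**Theorem 2** *Let $d\ge2$, $\beta\in[0,1)$ and $p\in(0,1)$.*

*a) Every loss satisfying Assumptions 1 and 2 has*

$$\liminf_{n\to\infty}P\Big(\sqrt n\,\Delta_n\le\sqrt{2(d-2)M\log\log L}+K\Big)\ge p .$$

*b) For $d\ge3$ and all sufficiently large $L$, some such loss has*

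$$\liminf_{n\to\infty}P\Big(\sqrt n\,\Delta_n\ge\sqrt{2(d-2)M_0\log\log L}-K\Big)\ge p .$$

Since $M\le M_0$, the factor $2(d-2)$ in a) is sharp. With two assets the bound does not involve $L$.

**Proof:** a) We first refine the count in Lemma 2. Scale each portfolio so that its largest coordinate is one. At the cost of a factor $d$, assume this coordinate is $x_1$. Round $x_3,\dots,x_d$ as in Lemma 2. This changes $g$ and $|x|$ by at most $K\delta$, and leaves at most $(K\delta^{-2}\log L)^{d-2}$ possibilities.

For each possibility, $h(\xi,x)$ is nondecreasing in $x_2\in[0,1]$. Split $[0,1]$ into at most $K/\delta$ intervals on which $x_2+Eh(\xi,x)$ varies by at most $\delta$. Within such an interval, $E|g(\xi,x)-g(\xi,x')|\le2\delta$. Dividing by $|x|$, we have split $\Theta$ into at most $K\delta^{-2d}(\log L)^{d-2}$ parts, within each of which $E|g(\xi,\theta)-g(\xi,\theta')|\le K\delta$.

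Consider the uniformly bounded functions $f_{(\theta,t)}/(\alpha C(\theta))$, indexed by $\Theta\times[1,2]$. We have $|C(\theta)-C(\theta')|\le\alpha^{-1}E|g(\xi,\theta)-g(\xi,\theta')|$. After also subdividing the range of $t$, this class therefore splits into $N(\delta)$ parts of $L_2$-diameter at most $\delta$, where

$$\log N(\delta)\le(d-2)\Lambda+K\log(2/\delta)\qquad(0<\delta\le1). \tag{6}$$

The class is Lipschitz in its index. So $\sqrt n(\hat F-F)/C$ converges weakly, in the supremum norm, to a centered Gaussian process $Z$ (van der Vaart 1998, Example 19.7).

Let $\Sigma_\eta=\{(\theta,t)\in\Theta\times[1,2]:F(\theta,t)\le C(\theta)+\eta\}$, and let $M_\eta\le\alpha^{-2}$ be the largest variance of $Z$ on $\Sigma_\eta$. By compactness, $M_\eta\downarrow M$ as $\eta\downarrow0$. With probability tending to one, $|\hat F-F|\le\eta/2$ on $\Theta\times[1,2]$. On that event the true and sampled minimizers in $t$ both give points of $\Sigma_\eta$, so

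$$\Delta_n\le\max_{\Sigma_\eta}|\hat F-F|/C .$$

The Gaussian maximal inequality, followed by Dudley's chaining below scale $\delta$, gives

$$E\sup_{\Sigma_\eta}|Z|\le\sqrt{2M_\eta\log(2N(\delta))}+K\int_0^\delta\sqrt{\log(2N(y))}\,dy .$$

The supremum also has variance at most $M_\eta$. Both facts are in Boucheron, Lugosi, and Massart (2013). Take $\delta=\Lambda^{-1/2}$ if $d\ge3$, and $\delta=1$ if $d=2$. By (6), the right side is at most $\sqrt{2(d-2)M_\eta\Lambda}+K$. Choose $\eta$ so small that replacing $M_\eta$ by $M$ changes this by at most one. Chebyshev's inequality and weak convergence now give a).

b) Put $m=d-1$ and $R=m\Lambda$. Let $J$ be the largest integer with $2+2mR^J\le L$, and let $\mathcal A=\{j\in\mathbb Z^m_+:\sum_kj_k=J\}$. Then

$$\log|\mathcal A|=\log\binom{J+d-2}{d-2}\ge(d-2)\Lambda-K\log(2\Lambda).$$

For $j\in\mathcal A$, let $\theta^j$ put weight $R^{-j_k}/m$ on each asset $k\le m$ and the rest on asset $d$. Define

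$$\ell_j(\theta)=1-\frac mR\sum_{k\le m}R^{j_k}\theta_k .$$

Then $\ell_j(\theta^j)=a:=1-1/\Lambda$. If $j'\ne j$, some $k$ has $j'_k>j_k$, and so $\ell_{j'}(\theta^j)\le0$.

Let $\xi$ be a random subset of $\mathcal A$ containing each element independently with probability $w=\alpha/(1+2\alpha)$. Set $g(\xi,\theta)=1+\max_{j\in\xi}\ell_j(\theta)^+$, an empty maximum being zero. By Lemma 1c, both assumptions hold.

The losses at the points $\theta^j$ are the independent variables $1+a\mathbf 1\{j\in\xi\}$. Since $w<\alpha$, Lemma 1b applies at each of these points. The variables $\sqrt n(\hat C(\theta^j)/C(\theta^j)-1)$ thus converge jointly to independent centered normals with standard deviation

$$\frac{a\sqrt{w(1-w)}}{\alpha+aw}\ge a\sqrt{M_0}.$$

The maximum of $|\mathcal A|$ independent standard normals exceeds $\sqrt{2\log|\mathcal A|}-1$ with probability tending to one as $|\mathcal A|$ grows. This proves b). □

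If Assumption 2 is dropped, a finite $M$ implies no rate for the feasible set.

**Theorem 3** *Let $\beta\in[0,1)$, and let $\gamma_n$ be any positive sequence tending to zero. There is a three-asset loss satisfying Assumption 1, with a central limit theorem at every portfolio and $M\le M_0$, for which $P(\Delta_n>\gamma_n)\to1$.*

**Proof:** For large $n$, let $r(n)$ be the largest integer $r\ge1$ with $2^{-r}\ge32(\gamma_n+n^{-1/4})$. Then $r(n)\to\infty$, so we can choose integers $s_r\ge2$ with $s_{r(n)}\ge2n$.

For each $r\ge1$, a shock of level $r$ occurs with probability $\alpha2^{-r-1}$. It is uniform over the $s_r$ kinds in the proof of Lemma 6, taken with $d=3$ and $s=s_r$. The total shock probability is $\alpha/2$, so Lemma 1 gives the central limit theorem and the bound on $M$.

Fix $n$ and $r=r(n)$. Let $T$ be the set of unobserved kinds of level $r$, which contains at least half of them. At the portfolio $\theta_T$, level $r$ contributes at least $2^{-r-3}$ to $E\psi/\alpha$ and nothing to $\hat E\psi/\alpha$.

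Let $\psi'\in[0,1]$ be the part of $\psi$ due to the other levels. Condition on the positions and kinds of the $N_r$ shocks of level $r$, which determine $\theta_T$. The remaining samples are conditionally i.i.d. So $(\hat E-E)\psi'(\theta_T)$ has conditional variance at most $1/n$, and conditional mean at most $|N_r/n-\alpha2^{-r-1}|$ in absolute value. Its second moment is therefore at most $2/n$.

Since $2^{-r-4}\ge2n^{-1/4}$, Chebyshev's inequality shows that $C(\theta_T)-\hat C(\theta_T)\ge2^{-r-4}$ with probability tending to one. As $C\le2$ on $\Theta$, this gives $\Delta_n\ge2^{-r-5}>\gamma_n$. □

For this same loss, the optimal value of each fixed program converges at rate $n^{-1/2}$, by Theorem 1a.

## 5 FUTURE DIRECTIONS

The loss in Lemma 7 depends on $n$, whereas Theorem 3 uses a single loss. We do not know whether the constraint violation of the returned portfolio can decay arbitrarily slowly for one fixed program satisfying Assumption 1. Our upper bounds also use the bounded range of the loss. It would be useful to know whether the optimal value keeps a sample size linear in $d$, with no logarithmic factor, for nonnegative losses of which only second moments are controlled.

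## REFERENCES

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration inequalities*. Oxford University Press.

Burla, T., and R. Livni. 2026. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. Preprint.

Canonne, C. L. 2020. A short note on learning discrete distributions. arXiv:2002.11457.

Carmon, D., R. Livni, and A. Yehudayoff. 2024. The sample complexity of ERMs in stochastic convex optimization. In *Proceedings of AISTATS*.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Advances in Neural Information Processing Systems* 29.

Ghosh, S. 2008. A rate result for simulation optimization with conditional value-at-risk constraints. In *Proceedings of the 2008 Winter Simulation Conference*.

Liu, H., and J. Tong. 2024. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664.

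Papadimitriou, C. H., and M. Yannakakis. 2000. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, 86–92.

Rockafellar, R. T., and S. Uryasev. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26:1443–1471.

Schliserman, M., U. Sherman, and T. Koren. 2024. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. Preprint.

Shapiro, A., and A. Nemirovski. 2005. On complexity of stochastic programming problems. In *Continuous optimization*, 111–146. Springer.

Stein, S. 1956. The symmetry function in a convex body. *Pacific Journal of Mathematics* 6:145–148.

Thompson, A. C. 1963. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society* 14:438–443.

van der Vaart, A. W. 1998. *Asymptotic statistics*. Cambridge University Press.

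Wang, W., and S. Ahmed. 2008. Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters* 36:515–519.
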